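# An Accuracy–Agreement Trade-off for Resilient Multi-Agent $QD$-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a peer-to-peer network can learn under Byzantine attack when each agent stores a single $Q$-table. For every update that is monotone and commutes with constant shifts, we show that close agreement among the agents forces a large error under one Byzantine agent. This happens already with one state and Gaussian costs of a common mean. Suppose that error and disagreement decay as $k^{-\alpha}$ and $k^{-\beta}$, with $\alpha,\beta>0$. On every $(2F+1)$-robust network with $F\ge1$, such updates attain exactly the pairs with $\alpha\le\frac12$ and $\alpha+\beta\le1$. The trimming rule of Xie, Mou and Sundaram, over all admissible step sizes and consensus gains, attains exactly the pairs with $2\alpha+\beta\le1$. With its published constant gain, it can miss the optimal values and policy even when all agents have identical cost distributions, contrary to the main theorem stated for it. Adding a dead zone improves the best common rate from $k^{-1/3}$ to $k^{-1/2}$. The upper bounds extend to all finite Markov decision processes under moment and sampling conditions, with error measured from the interval determined by the regular agents' extreme mean costs.

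## I. Introduction

In cooperative multi-agent reinforcement learning, agents watch a common controlled Markov chain, incur private costs, and seek the policy that is best on average. In $QD$-learning [1], each agent stores one table and updates it by a consensus step and a local $Q$-learning step. Xie, Mou and Sundaram [2] protect the consensus step by trimming extreme values, as in [3], [4], and replace the decaying consensus gain of [1] by a constant. Their Theorem 1 bounds the asymptotic error by $R$, the largest distance between the local optimal $Q$-tables of two regular agents. In particular, it asserts exact learning when the regular agents have the same mean costs.

Differences between the agents' costs are a known obstacle. They rule out exact policy evaluation [5] and govern the error bound of [6]. Exact learning is possible if only links are attacked [7], and statistical limits in the presence of a server are given in [8]. Closer to our work are two results on noise. Karimireddy, He and Jaggi [9] prove that a server-based method retains an error if it is invariant under relabeling the workers in each round. Their bound uses a number of attackers that grows logarithmically with time, and they remove the error by momentum. Zhu et al. [10] show that a particular trimmed running consensus is biased for Bernoulli rewards on a complete graph. Neither result covers general peer-to-peer updates, in which an agent's distance from its neighbors carries a record of its past samples.

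In this paper, we show that this record is what protects the agents, and that agreement erases it. We prove a finite-time inequality between error and disagreement for every monotone single-table scheme, with arbitrary step sizes and a single attacker that merely adds a constant to its own costs. We then determine all attainable pairs of polynomial rates, both for this class and for the trimming rule of [2]. The rates are tight in time. We do not optimize their dependence on the network size.

*Organization:* Section II describes the model. Section III gives the lower bound for monotone schemes. Section IV treats the trimming rule, gives matching upper bounds and states the main result. Section V concludes.

*Notation:* For a vector $x$, let $\operatorname{osc}x=\max x-\min x$, and let $x_+$ be its positive part. Vector inequalities are entrywise. The all-ones vector is $\mathbf 1$ and the $n$-th unit vector is $e_n$. For a random variable, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. Intervals $[p,q)$ consist of integers.

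## II. Problem Formulation

Consider $N\ge3$ agents on a possibly directed graph $\mathcal G$, in which agent $n$ hears from its neighbors $\mathcal N_n$. The agents are divided into a regular set $\mathcal R$ and a Byzantine set $\mathcal A$. Byzantine agents may send arbitrary values, and different values to different agents.

All agents observe a state $\mathbf x_t$ and an action $\mathbf u_t$, both from finite sets. The transition probabilities are $p_{ij}^u$ and the discount factor is $\gamma\in(0,1)$. Write $\kappa=1-\gamma$. Agent $n$ incurs a private random cost $c_n(i,u)$ with mean $\bar c_n(i,u)$. The target $\mathbf Q^{\mathcal R*}$ is the optimal $Q$-table for the average of $\bar c_n$ over $\mathcal R$. The filtration $\mathcal F_t$ contains the history up to $(\mathbf x_t,\mathbf u_t)$.

**Assumption 1.** Given $\mathcal F_t$, the next state has law $p^{\mathbf u_t}_{\mathbf x_t\cdot}$, and each regular cost has mean $\bar c_n(\mathbf x_t,\mathbf u_t)$ and a uniformly bounded fourth moment. Costs and messages of time $t$ are $\mathcal F_{t+1}$-measurable. The initial tables are deterministic.

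**Assumption 2.** There is an integer $L$ such that, for every $t$ and given $\mathcal F_t$, all state-action pairs are sampled during $[t,t+L)$ with probability at least $1/2$.

This covering condition, as in [11], holds when the state-action process is an irreducible Markov chain.

**Assumption 3.** $F\ge1$, and $\mathcal A$ is $F$-local: each regular agent has at most $F$ Byzantine neighbors. The graph is $(2F+1)$-robust: of any two disjoint nonempty sets of agents, one contains an agent with at least $2F+1$ neighbors outside that set.

For $y\ge0$, let $g(y)$ be the sum of the entries of $y$ that remain after the $F$ largest are deleted. Let $d$ list the values that agent $n$ receives for a pair $(i,u)$, each minus its own value. For $\varepsilon\ge0$, define
$$\varphi_n^\varepsilon=g\big((d-\varepsilon\mathbf 1)_+\big)-g\big((-d-\varepsilon\mathbf 1)_+\big).$$
At the $(k+1)$-th sampling instant $t=T_{i,u}(k)$ of $(i,u)$, a regular agent sets
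$$Q^n_{i,u}(t+1)=Q^n_{i,u}(t)+b_k\varphi_n^{\varepsilon_k}+a_k\Big(c_n(i,u)+\gamma\min_vQ^n_{\mathbf x_{t+1},v}(t)-Q^n_{i,u}(t)\Big).\tag{1}$$
The other entries are unchanged. A deterministic schedule is *admissible* if $a_k\in[0,\eta]$ and $b_k\in[0,\bar b]$, for some $\eta\in(0,\frac1N]$ and $0<\bar b<\frac{1-\eta}{N-1}$.

We call (1) with $\varepsilon_k\equiv0$ the *trimming rule*. The algorithm of [2] is an admissible trimming rule with $b_k\equiv b>0$ and $\sum_ka_k=\infty$. A positive $\varepsilon_k$ is a *dead zone*. Dead zones were used for resilient consensus without learning in [13].

Since $g$ is a minimum of sums over subsets of a fixed size, $\varphi^\varepsilon_n$ is nondecreasing and $1$-Lipschitz in each entry of $d$. It is odd, $\varphi_n^0$ is positively homogeneous, and $|\varphi_n^\varepsilon-\varphi_n^0|\le(N-1)\varepsilon$. With at most $F$ Byzantine neighbors, $g(y)$ is at most the sum of the regular entries of $y$. Hence, if $x$ is the vector of regular values,
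$$-(N-1)(x_n-\min x-\varepsilon)_+\le\varphi_n^\varepsilon\le(N-1)(\max x-\varepsilon-x_n)_+.\tag{2}$$

## III. Monotone $QD$-Learning Schemes

Our lower bounds on the rates need only the *scalar problem*, which has one state and one action. Let $z(k),c(k)\in\mathbb R^N$ collect the agents' $Q$-values and costs at time $k$.

### A. Schemes and Performance Measures

**Definition 1 (Monotone scheme).** A monotone scheme with step sizes $a_k\in[0,1]$ is a recursion $z(k+1)=\Psi_k(z(k),c(k))$, $z(0)=0$, where $\Psi_k$ is nondecreasing in every argument and
$$\Psi_k(z+s\mathbf 1,c+r\mathbf 1)=\Psi_k(z,c)+\big((1-\kappa a_k)s+a_kr\big)\mathbf 1\qquad\text{for all }s,r\in\mathbb R.$$

The definition implies
$$\|\Psi_k(z,c)-\Psi_k(z',c')\|_\infty\le(1-\kappa a_k)\|z-z'\|_\infty+a_k\|c-c'\|_\infty.\tag{3}$$
Given the shift property, monotonicity is in fact equivalent to (3), by the Crandall–Tartar lemma [12]. The class thus consists of the updates that keep the sup-norm contraction of $Q$-learning.

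For an admissible schedule, (1) is a monotone scheme. So is any median, trimmed-mean or clipped averaging step, with nonnegative weights, followed by a local $Q$-learning step. The definition allows the network and the filter to change with time.

Fix $\sigma,h>0$, and let $\xi_n(k)$ be independent standard normal variables. We use three measures.

- **Error $E_k$.** The costs are $\mu\mathbf 1+\sigma\xi(k)$ with $\mu\in\{-\sigma,0,\sigma\}$, so the optimal value is $\mu/\kappa$ and $R=0$. One agent $n$ is Byzantine. It follows the scheme but adds $\sigma$ to all of its own costs, or subtracts $\sigma$ from all of them. Then $E_k$ is the largest value of $\mathbb E\max_{l\ne n}|z_l(k)-\mu/\kappa|$ over $\mu$, $n$ and the sign.
- **Disagreement from noise $D_k$.** This is $\|\operatorname{osc}z(k)\|_{L^2}$ when all agents are regular and $c(k)=\sigma\xi(k)$.
- **Disagreement from heterogeneity $H_k$.** This is $\operatorname{osc}z(k)$ when all agents are regular and $c(k)=he_1$.

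**Definition 2.** A scheme *attains* $(\alpha,\beta)$ if $E_k=O(k^{-\alpha})$ and $D_k+H_k=O(k^{-\beta})$.

Let $\Pi_{p,q}=\prod_{j=p}^{q-1}(1-\kappa a_j)$. Changing $\mu$ shifts $z(k)$ by $\mu(1-\Pi_{0,k})/\kappa$. Comparing $\mu=\sigma$ with $\mu=-\sigma$ therefore gives
$$E_k\ge\sigma\Pi_{0,k}/\kappa.\tag{4}$$

### B. The Trade-off

All propositions are proved in the appendix.

**Proposition 1 (Trade-off).** Let $\bar\sigma=\sigma/(N\kappa)$ and $\bar D_k=\sum_{p<k}\Pi_{p,k}D_p$. For every monotone scheme and every $k\ge1$,
$$E_k\ge\frac{\bar\sigma^2}{5(\bar\sigma+8\bar D_k)}\qquad\text{and}\qquad E_k\ge\frac{5\bar\sigma}{12\sqrt k}.$$

**Remark 1.** If $D_p\le Ka_p$ for all $p$, then $\bar D_k\le K/\kappa$, and so
$$E_k\ge\frac{\sigma^2}{5N\kappa(\sigma+8NK)}\quad\text{for all }k\ge1.$$
No monotone filter can keep the disagreement proportional to the step size and also learn exactly. Informally, agents that stay within $Ka_k$ of each other retain only about $T=(K/\sigma)^2$ steps of their private noise. Over so few steps, a cost shift of $\sigma/\sqrt T$ cannot be recognized.

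## IV. Limits of Resilient $QD$-Learning

We first examine the published algorithm, then allow arbitrary schedules, and finally add the dead zone. In Propositions 2 and 3, $c>0$ denotes a constant depending only on $N$, $\eta$ and $\bar b$.

**Proposition 2 (Constant gain).** Let $\mathcal G$ be $(2F+1)$-robust with $F\ge1$. Let the regular agents run an admissible trimming rule from zero tables, with $b_k\equiv b>0$ and $\sum_ka_k=\infty$.

(a) In the scalar problem with costs $\sigma\xi(k)$, one Byzantine agent can ensure
$$\limsup_{t\to\infty}\max_{l\in\mathcal R}\|\mathbf Q^l_t-\mathbf Q^{\mathcal R*}\|_\infty\ge\frac{c\,\sigma\sqrt b}{1-\gamma}\quad\text{a.s.}$$

(b) There is a problem with one state, two actions, a unique optimal action and identically distributed costs across agents, in which one Byzantine agent can ensure the following. Almost surely, at infinitely many times, some regular agent strictly prefers the wrong action.

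**Remark 2.** Both examples satisfy the assumptions of [2] and have $R=0$. They contradict the value and the policy statements of [2, Theorem 1]. The proof there removes the noise from the recursion by conditioning before it analyzes the consensus step. However, the retained neighbors depend on past noise, which therefore does not average out.

Reducing the gain reduces this bias but slows agreement. The next proposition measures the loss for every schedule, including irregular ones with long pauses in communication.

**Proposition 3 (Arbitrary gains).** Let $\mathcal G$ be $(2F+1)$-robust with $F\ge1$. For every admissible trimming rule and every $m\ge1$,
$$E_{2m}^2\,\max_{m\le j\le2m}H_j\ge\frac{c\,\sigma^2h}{m}\left(\frac{1-\Pi_{m,2m}}{\kappa}\right)^3.$$

We now turn to upper bounds for general problems. Let $\mathbf Q^+$ and $\mathbf Q^-$ be the optimal tables for the costs $\max_{n\in\mathcal R}\bar c_n(i,u)$ and $\min_{n\in\mathcal R}\bar c_n(i,u)$. Then
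$$\mathbf Q^-\le\mathbf Q^{\mathcal R*}\le\mathbf Q^+,\qquad\|\mathbf Q^+-\mathbf Q^-\|_\infty\le\frac1\kappa\max_{n,l\in\mathcal R}\|\bar c_n-\bar c_l\|_\infty.$$
Let $\mathrm{err}_t$ be the largest distance of a regular value $Q^n_{i,u}(t)$ from $[Q^-_{i,u},Q^+_{i,u}]$. When the regular mean costs coincide, this is the distance from $\mathbf Q^{\mathcal R*}$.

**Proposition 4 (Attainability).** Suppose Assumptions 1–3 hold. Let $a_k=A/(k+k_0)$, with $A\ge36L/\kappa$ and $k_0\ge2AN$, and let $0<b\le\frac1{4N}$. Run (1) with one of the following choices.

(a) *Trimming:* $\alpha\in(0,\frac12)$, $b_k=b(k+1)^{-2\alpha}$, $\varepsilon_k=0$, and $\beta=1-2\alpha$.

(b) *Dead zone:* $\alpha\in(0,\frac12]$, $b_k=b$, $\varepsilon_k=(k+1)^{\alpha-1}$, and $\beta=1-\alpha$.

Then, for every behavior of the Byzantine agents and every pair $(i,u)$,
$$\Big\|\sup_{s\ge t}\mathrm{err}_s\Big\|_{L^2}=O(t^{-\alpha}),\qquad\Big\|\operatorname{osc}\big(Q^n_{i,u}(T_{i,u}(k))\big)_{n\in\mathcal R}\Big\|_{L^2}=O(k^{-\beta}).$$

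In particular, $\mathrm{err}_t\to0$ a.s., so either choice restores exact learning when $R=0$. Together, the propositions give the main result.

**Theorem 1.** Let $\mathcal G$ be $(2F+1)$-robust with $F\ge1$, and let $\alpha,\beta>0$.

(i) Some monotone scheme on $\mathcal G$ attains $(\alpha,\beta)$ if and only if
$$\alpha\le\tfrac12\quad\text{and}\quad\alpha+\beta\le1.$$

(ii) Some admissible trimming rule on $\mathcal G$ attains $(\alpha,\beta)$ if and only if
$$2\alpha+\beta\le1.$$
Moreover, no admissible trimming rule makes both $E_k$ and $H_k$ of order $o(k^{-1/3})$.

*Proof.* The scalar problems satisfy Assumptions 1–3 with $L=1$, and the schedules of Proposition 4 are admissible with $\eta=1/N$. This proves sufficiency in both parts.

For necessity in (i), the second bound of Proposition 1 gives $\alpha\le\frac12$. For any $\beta'\le\beta$ with $\beta'<1$, we have $\bar D_k\le\sum_{p<k}D_p=O(k^{1-\beta'})$. The first bound then gives $\alpha\le1-\beta'$. Since $\alpha>0$, this forces $\beta<1$ and $\alpha+\beta\le1$.

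For (ii), suppose $E_k=O(k^{-\alpha})$. By (4), $\Pi_{0,k}=O(k^{-\alpha})$. Hence $\Pi_{m,2m}\le2^{-\alpha/2}$ for infinitely many powers of two $m$, since otherwise $\Pi_{0,2^j}$ would be at least a positive multiple of $2^{-j\alpha/2}$. Proposition 3 now gives
$$\limsup_{m\to\infty}\;m\,E_{2m}^2\max_{m\le j\le2m}H_j>0.$$
Both remaining assertions follow. ∎

**Remark 3.** The restriction to one table is essential. In the scalar problem, let each agent also store the running mean of its costs and feed that mean to the constant-gain trimming rule, with $a_k$ as in Proposition 4. By (2), the error is at most $|\mu|\Pi_{0,k}/\kappa$ plus the sum over $j<k$ of $a_j\Pi_{j+1,k}$ times the largest error of a regular running mean at time $j$. This is $O(k^{-1/2})$ in $L^2$. Step 4 of Appendix E gives disagreement $O(1/k)$. Thus one more private number attains $(\frac12,1)$, in the same spirit as the momentum of [9].

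## V. Conclusion

For monotone single-table schemes under Byzantine attack, accuracy and agreement compete, even when all regular agents have the same cost distribution. We determined the attainable rates on every $(2F+1)$-robust network. The constant-gain algorithm of [2] is biased, retuning it yields at best the common rate $k^{-1/3}$, and a dead zone yields the optimal $k^{-1/2}$. Non-monotone filters and the best dependence on $N$ remain open.

## References

[1] S. Kar, J. M. F. Moura, and H. V. Poor, "$QD$-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations," *IEEE Trans. Signal Process.*, vol. 61, no. 7, 2013.

[2] Y. Xie, S. Mou, and S. Sundaram, "Towards resilience for multi-agent $QD$-learning," arXiv:2104.03153, 2021.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

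[4] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, vol. 64, no. 3, 2019.

[5] Hairi, M. Fang, Z. Zhang, A. Velasquez, and J. Liu, "On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks," arXiv:2409.12882, 2024.

[6] Z. Wu, H. Shen, T. Chen, and Q. Ling, "Byzantine-resilient decentralized TD learning with linear function approximation," arXiv:2009.11146, 2020.

[7] H. Lee and D. Panagou, "Fully Byzantine-resilient distributed multi-agent Q-learning," arXiv:2604.02791, 2026.

[8] S. Maity and A. Mitra, "Learning from unreliable trajectories: Adversarially-robust federated Q-learning," arXiv:2610.06918, 2026.

[9] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[10] J. Zhu, A. Koppel, A. Velasquez, and J. Liu, "Byzantine-resilient decentralized multi-armed bandits," arXiv:2310.07320, 2023.

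[11] E. Even-Dar and Y. Mansour, "Learning rates for Q-learning," *J. Mach. Learn. Res.*, vol. 5, 2003.

[12] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, no. 3, 1980.

[13] D. M. Senejohnny, S. Sundaram, C. De Persis, and P. Tesi, "Resilience against misbehaving nodes in asynchronous networks," *Automatica*, vol. 104, 2019.

[14] F. Baccelli and J. Mairesse, "Ergodic theorems for stochastic operators and discrete event networks," in *Idempotency*, Cambridge Univ. Press, 1998.

[15] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[16] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam, "Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes," in *Proc. NeurIPS*, 2020.

## Appendix

### A. Preliminary Lemmas

In this subsection, $\kappa$ may be any number in $(0,1]$.

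**Lemma 1.** Let $X$ be an $N\times T$ matrix of independent standard normal variables, and let $v\ge0$ be a Euclidean unit vector in $\mathbb R^T$. Let $f$ be Lipschitz and nondecreasing, with $f(x+s\mathbf 1v^\top)=f(x)+s\vartheta$ for all $x$ and $s$. Then
$$\sum_{n=1}^N\mathbb E\big[f(X+e_nv^\top)-f(X-e_nv^\top)\big]\ge\tfrac53\vartheta.$$

*Proof.* Let $f_n$ be the derivative of $f$ in the direction $e_nv^\top$. Almost everywhere, $f_n\ge0$ and $\sum_nf_n=\vartheta$. Put $Z_n=(Xv)_n$. By a Gaussian change of measure, the $n$-th term equals
$$\int_{-1}^1\mathbb Ef_n(X+se_nv^\top)\,ds=\mathbb E\Big[f_n(X)\int_{-1}^1\cosh(sZ_n)e^{-s^2/2}\,ds\Big].$$
The inner integral is at least $\int_{-1}^1(1-s^2/2)\,ds=\frac53$. Sum over $n$. ∎

Fix a final time $k$ and put $w_j=a_j\Pi_{j+1,k}$, so that $\sum_{j=p}^{k-1}w_j=(1-\Pi_{p,k})/\kappa$. Write $w_I$ for the restriction of $w$ to an interval $I$. Let $z^{\pm n}$ be the run with costs $\sigma\xi\pm\sigma e_n$, and define
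$$B_k=\frac1{2N}\sum_{n=1}^N\mathbb E\Big[\max_{l\ne n}z_l^{+n}(k)-\min_{l\ne n}z_l^{-n}(k)\Big].$$
Clearly $B_k\le E_k$. The next proof restarts the scheme at chosen checkpoints, a standard device for monotone maps that commute with shifts [14].

**Lemma 2.** Let $0=p_0<\dots<p_m=k$ and $I_i=[p_{i-1},p_i)$. For every monotone scheme,
$$B_k\ge\frac56\Big[\frac\sigma N\sum_{i=1}^m\|w_{I_i}\|_2-2\sum_{i=1}^{m-1}\Pi_{p_i,k}D_{p_i}\Big].$$

*Proof.* Consider a window $I_i=[p,q)$. Start the scheme from $0$ at time $p$, feed it the costs $\sigma X$, and let $Y_i(X)$ be $\Pi_{q,k}$ times its state at time $q$. Put $v=w_{I_i}/\|w_{I_i}\|_2$, or take any nonnegative unit vector if $w_{I_i}=0$. The map $Y_i$ is Lipschitz and nondecreasing, and
$$Y_i(X+s\mathbf 1v^\top)=Y_i(X)+s\sigma\|w_{I_i}\|_2\mathbf 1.$$

Let $Y_i^{\pm n}=Y_i(\xi_{I_i}\pm e_nv^\top)$. The entries of $v$ are at most $1$, so monotonicity gives
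$$\Pi_{q,k}z^{+n}(q)\ge\Pi_{p,k}\big(\min z^{+n}(p)\big)\mathbf 1+Y_i^{+n}.$$
The reverse inequality holds for $z^{-n}$, with a maximum. Iterating,
$$z^{+n}(k)\ge Y_m^{+n}+\sum_{i<m}(\min Y_i^{+n})\mathbf 1,\qquad z^{-n}(k)\le Y_m^{-n}+\sum_{i<m}(\max Y_i^{-n})\mathbf 1.$$

Let $S(y)$ be the second largest entry of $y$. Since $N\ge3$, we have $\min_{l\ne n}y_l\le S(y)\le\max_{l\ne n}y_l$. The $n$-th bracket in $B_k$ is therefore at least
$$S(Y_m^{+n})-S(Y_m^{-n})+\sum_{i<m}\big[\min Y_i^{+n}-\min Y_i^{-n}\big]-\sum_{i<m}\operatorname{osc}Y_i^{-n}.$$
Take expectations and sum over $n$. By Lemma 1, applied to $S\circ Y_m$ and to each $\min Y_i$, the differences contribute at least $\frac53\sigma\sum_i\|w_{I_i}\|_2$.

It remains to bound the last sum. The likelihood ratio of a unit Gaussian shift has second moment $e$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{osc}Y_i^{-n}\le\sqrt e\,\|\operatorname{osc}Y_i(\xi_{I_i})\|_{L^2}.$$
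For the attack-free run $z$, every entry of $\Pi_{q,k}z(q)-Y_i(\xi_{I_i})$ lies between $\Pi_{p,k}\min z(p)$ and $\Pi_{p,k}\max z(p)$. Hence
$$\|\operatorname{osc}Y_i(\xi_{I_i})\|_{L^2}\le\Pi_{p,k}D_p+\Pi_{q,k}D_q.$$
Each interior checkpoint occurs at most twice, $D_0=0$, and $\sqrt e<\frac53$. Dividing by $2N$ proves the claim. ∎

The next lemma adapts the consensus argument of [3] to variable gains and perturbations.

**Lemma 3.** Suppose Assumption 3 holds, and let $\lambda\in(0,1)$. There are constants $\Gamma,C>0$, depending only on $N$ and $\lambda$, with the following property. Let the regular values obey
$$x(j+1)=x(j)+\tilde b_j\varphi^0(x(j))+y(j),\qquad p\le j<q,$$
with arbitrary Byzantine messages, $0\le(N-1)\tilde b_j\le1-\lambda$ and $\sum_j\tilde b_j\le\Gamma+1$. Put $Y=\max_{p\le r\le q}\|\sum_{j=p}^{r-1}y(j)\|_\infty$. Then
$$\operatorname{osc}x(q)\le\operatorname{osc}x(p)+CY.$$
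If $\sum_j\tilde b_j\ge\Gamma$, the term $\operatorname{osc}x(p)$ may be halved.

*Proof.* First let $y=0$. By (2), the values stay in their initial range. Unless it is a point, we normalize this range to $[0,1]$. Then $\varphi_n^0\ge-(N-1)x_n$.

Suppose $n$ has $F+1$ regular neighbors with values at least $\delta$. The positive term of $\varphi^0_n$ is then at least $(\delta-x_n)_+$, and the subtracted term is at most $(N-2)x_n+(x_n-\delta)_+$. Thus
$$\varphi_n^0\ge\delta-(N-1)x_n.\tag{5}$$

Put $\rho=1/(N-1)$, and split time into stages with total gain in $[\rho,2\rho]$. By concavity of the logarithm, the product of the factors $1-(N-1)\tilde b_j$ over any part of a stage is at least $\theta=\lambda^{2/(1-\lambda)}$. Let $\delta_r=\frac12(\rho\theta^2)^r$. At the start of stage $r=0,1,\dots$, call a regular agent *low* if $x_n<\delta_r$, and *high* if $x_n>1-\delta_r$.

An agent that is not low stays at or above $\theta\delta_r$ during the stage, so it is not low at the next stage. By (5), a low agent with $F+1$ regular neighbors that are not low ends the stage at or above $\rho\theta^2\delta_r=\delta_{r+1}$, and ceases to be low. The same holds for high agents by symmetry.

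While both sets are nonempty, Assumption 3 supplies such an agent in one of them. After $N$ stages one set is empty, so the range has length at most $1-\delta_N$. Choose $\nu$ with $(1-\delta_N)^\nu\le\frac12$, and take $\Gamma=2\rho N\nu$.

For general $y$, subtract its partial sums from $x$. The resulting sequence follows the unperturbed recursion, with the same messages, up to an error of $2(N-1)\tilde b_jY$ in step $j$. Each unperturbed step is nonexpansive in the sup norm. The claim follows with $C=2+4(N-1)(\Gamma+1)$. ∎

Now consider an admissible trimming rule on the scalar problem, with all agents following the rule. By homogeneity, $x(j)=\Pi_{j,k}z(j)$ satisfies
$$x(j+1)=x(j)+\tilde b_j\varphi^0(x(j))+w_jc(j),\qquad\tilde b_j=\frac{b_j}{1-\kappa a_j}.\tag{6}$$
Lemma 3 applies with $\lambda=1-(N-1)\bar b/(1-\eta)$. Divide $[0,k)$ into *blocks* $J_1,\dots,J_m$, closing a block as soon as its sum of $\tilde b_j$ reaches $\Gamma$. Each sum is at most $\Gamma+1$, and only the last can be below $\Gamma$.

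**Lemma 4.** If $\mathcal G$ is $(2F+1)$-robust with $F\ge1$, then $B_k\ge c_0\sigma\sum_i\|w_{J_i}\|_2$, where $c_0>0$ depends only on $N$ and $\lambda$.

*Proof.* Let $\Lambda=\sum_i\|w_{J_i}\|_2$, let $q_i$ be the right endpoint of $J_i$, and put $d_i=\Pi_{q_i,k}D_{q_i}$ and $d_0=0$. Lemma 3 and Doob's inequality give, for $0<i<m$,
$$d_i\le\tfrac12d_{i-1}+2C\sqrt N\sigma\|w_{J_i}\|_2.$$
Hence $\sum_{i<m}d_i\le4C\sqrt N\sigma\Lambda$.

Apply Lemma 2 with the checkpoints $q_i$ for which $0<i<m$ and $i\equiv r\pmod T$. Each window contains at most $T$ blocks, so the windows' Euclidean norms sum to at least $\Lambda/\sqrt T$. Averaging over the $T$ residues $r$,
$$B_k\ge\frac56\sigma\Lambda\Big[\frac1{N\sqrt T}-\frac{8C\sqrt N}{T}\Big].$$
Take $T=\lceil256C^2N^3\rceil$ and $c_0=5/(12N\sqrt T)$. ∎

### B. Proof of Proposition 1

If $\Pi_{0,k}>\frac12$, both bounds follow from (4). Otherwise $\|w\|_1\ge1/(2\kappa)$.

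Apply Lemma 2 with the checkpoints $p\in(0,k)$ satisfying $p\equiv r\pmod T$. Every window $I$ has length at most $T$, so $\|w_I\|_2\ge\|w_I\|_1/\sqrt T$. Averaging over $r$ gives
$$E_k\ge\frac56\Big[\frac{\bar\sigma}{2\sqrt T}-\frac{2\bar D_k}T\Big].$$
Take $T=\max\{1,\lceil(8\bar D_k/\bar\sigma)^2\rceil\}$. The bracket is then at least $\bar\sigma/(4\sqrt T)$, and $\sqrt T\le1+8\bar D_k/\bar\sigma$. This proves the first bound. The second is Lemma 2 with the single window $[0,k)$. ∎

### C. Proof of Proposition 2

(a) Every block has length at most $(\Gamma+1)/b$, and $\Pi_{0,k}\to0$. By Lemma 4,
$$\liminf_kB_k\ge c\sigma\sqrt b/\kappa,\qquad c=c_0/\sqrt{\Gamma+1}.$$
The rule is odd and the noise is symmetric, so $z^{+n}$ has the law of $-z^{-n}$. Hence there is an agent $n$ for which $X_k=-\min_{l\ne n}z_l^{-n}(k)$ satisfies $\limsup_k\mathbb EX_k\ge c\sigma\sqrt b/\kappa$.

By (3), the sequence $X_k$ is bounded in $L^2$. Also by (3), changing finitely many noise variables does not change $\limsup_kX_k$. This limit superior is therefore a.s. constant, by Kolmogorov's zero–one law. Uniform integrability shows that the constant is at least $\limsup_k\mathbb EX_k$. Thus
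$$\liminf_k\min_{l\ne n}z_l^{-n}(k)\le-c\sigma\sqrt b/\kappa\quad\text{a.s.}\tag{7}$$
Since $\mathbf Q^{\mathcal R*}=0$, this proves (a). The argument also establishes (7) for the recursion with $\kappa=1$.

(b) Let the controller alternate between two actions. Action 2 costs $0$, and action 1 costs $\Delta+\sigma\xi_l$ to agent $l$, where $0<\Delta<c\sigma\sqrt b$. The optimal $Q$-values of actions 1 and 2 are $\Delta$ and $0$.

Take $n$ from (7) with $\kappa=1$. This agent follows (1), except that it lowers its cost of action 1 by $\sigma$ and uses its value of action 2 in place of the minimum.

Consider the event that all regular agents weakly prefer action 2 from some time on. On this event, the values of action 2 eventually follow the scalar recursion with zero costs, so they tend to $0$. The values of action 1 then follow the recursion with $\kappa=1$ and costs $\Delta\mathbf 1+\sigma\xi-\sigma e_n+o(1)$. By (3), they equal $z^{-n}(k)+\Delta\mathbf 1+o(1)$.

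By (7), their regular minimum a.s. has a negative limit inferior. This contradicts the preference for action 2, so the event has probability zero. ∎

### D. Proof of Proposition 3

Put $k=2m$, $H^*=\max_{m\le j\le2m}H_j$ and $W=(1-\Pi_{m,2m})/\kappa$. We may assume $W>0$. Intersect the blocks with $[m,2m)$. Let $n_i$ be the lengths of the nonempty intersections, and $y_i$ their sums of $w_j$. Then $\sum_in_i=m$ and $\sum_iy_i=W$.

Consider (6) with $c(j)=he_1$. For $m\le j\le2m$, we have $\operatorname{osc}x(j)\le H^*$ and $|\varphi_n^0|\le(N-1)H^*$. Over the $i$-th intersection, $x_1-x_2$ changes by at most $2H^*$. The costs contribute $hy_i$ to this change, and the consensus terms contribute at most $2(N-1)(\Gamma+1)H^*$ in absolute value. Therefore $hy_i\le CH^*$.

Lemma 4, the Cauchy–Schwarz inequality and Jensen's inequality give
$$\frac{E_{2m}}{c_0\sigma}\ge\sum_i\frac{y_i}{\sqrt{n_i}}\ge\frac{W^{3/2}}{(\sum_iy_in_i)^{1/2}}\ge\frac{W^{3/2}}{(CH^*m/h)^{1/2}}.$$
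Squaring proves the claim. ∎

### E. Proof of Proposition 4

We use the quadratic smoothing of the maximum [15]. Smoothed norms were used to analyze $Q$-learning in [16]. The additional property needed here is that this smoothing ignores all coordinates far below the maximum.

For $\delta>0$, let
$$M(x)=\max_\omega\Big(\omega^\top x-\tfrac\delta2\|\omega\|_2^2\Big),$$
where $\omega$ ranges over the probability vectors on $\mathcal R$. The function $M$ is convex and nondecreasing, and $\max x-\delta/2\le M(x)\le\max x$. Its gradient $\omega(x)$ is the projection of $x/\delta$ onto the simplex, and so is $\delta^{-1}$-Lipschitz. The projection has the form $\omega_n(x)=(x_n-\nu)_+/\delta$ for a scalar $\nu$, and $\omega_n(x)\le1$. Consequently,
$$\omega_n(x)>0\ \Longrightarrow\ x_n>\max x-\delta.\tag{8}$$

*Step 1: one update.* Let $U_t=\max_{n\in\mathcal R,i,u}(Q^n_{i,u}(t)-Q^+_{i,u})_+$ and $V_j^+=\min_vQ^+_{j,v}$. Fix $(i,u)$ and put $x_n(t)=Q^n_{i,u}(t)-Q^+_{i,u}$ for $n\in\mathcal R$. At $t=T_{i,u}(k)$, write $x=x(t)$. By (1) and (2),
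$$x(t+1)\le(1-a_k)y+a_k\gamma U_t\mathbf 1+a_k\zeta,$$
where
$$y_n=x_n+\tau(\max x-\varepsilon_k-x_n)_+,\qquad\tau=\frac{(N-1)b_k}{1-a_k}\le\frac12,$$
$$\zeta_n=c_n(i,u)-\bar c_n(i,u)+\gamma\Big(V^+_{\mathbf x_{t+1}}-\sum_jp^u_{ij}V_j^+\Big).$$
The vector $y$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector $\zeta$ has mean zero and bounded fourth moments.

We have $\max y=\max x$ and, by convexity, $M(y)-M(x)\le\omega(y)^\top(y-x)$.

- In case (b), suppose $\delta\le\varepsilon_k$. A coordinate that moves satisfies $y_n\le\max x-\varepsilon_k$, so it has zero weight by (8). Set $r_k=0$.
- In case (a), a coordinate of positive weight has $(1-\tau)(\max x-x_n)<\delta$, so it moves by at most $2\tau\delta$. Set $r_k=4Nb_k\delta$.

In both cases $M(y)\le M(x)+r_k$. Convexity and smoothness now give
$$M(x(t+1))\le(1-a_k)M(x(t))+a_k\gamma U_t+r_k+a_k\omega_t^\top\zeta+\frac{a_k^2\|\zeta\|_2^2}{2\delta},\tag{9}$$
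where $\omega_t$ is an $\mathcal F_t$-measurable probability vector.

*Step 2: one epoch.* For a large integer $s$, let $s'=\lceil(1+\kappa/2)s\rceil\le2s$ and $\delta=(2s)^{\alpha-1}$. Every sample in $[s,s')$ has index $k<2s$, so $\delta\le\varepsilon_k$ in case (b).

Let $Z$ be the maximum over pairs of
$$\frac\delta2+\sum r_k+\sum\frac{a_k^2\|\zeta\|_2^2}{2\delta}+2\max_{s\le t\le s'}\Big|\sum_{\text{samples in }[s,t)}a_k\,\omega^\top\zeta\Big|,$$
where the first two sums run over the samples of the pair in $[s,s')$. Let $U^*=\max_{s\le t\le s'}U_t$, and let $\rho_{i,u}(t)$ be the product of the factors $1-a_k$ over its samples in $[s,t)$.

Unroll (9), using summation by parts for the martingale term. For $s\le t\le s'$, this gives
$$\max x(t)\le\rho_{i,u}(t)U_s+\gamma(1-\rho_{i,u}(t))U^*+Z.$$
If $U^*>0$, choose the pair and time that attain it. Then $(\kappa+\gamma\rho)U^*\le\rho U_s+Z$ for some $\rho\in[0,1]$. Therefore, with $\bar\rho=\max_{i,u}\rho_{i,u}(s')$,
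$$U^*\le U_s+Z/\kappa,\qquad U_{s'}\le(\gamma+\kappa\bar\rho)U_s+Z/\kappa.\tag{10}$$

*Step 3: the error rate.* Divide time into windows of length $L$ and apply Assumption 2 and a Chernoff bound. Given $\mathcal F_s$, except with probability exponentially small in $s$, each pair is sampled at least $\kappa s/(8L)$ times in $[s,s')$. For $s\ge k_0$, each such sample has $a_k\ge A/(3s)$. On this event, $\bar\rho\le e^{-A\kappa/(24L)}<\frac14$. Hence, for large $s$,
$$\mathbb E[(\gamma+\kappa\bar\rho)^2\mid\mathcal F_s]\le(1-\kappa/2)^2.$$

Likewise, outside an $\mathcal F_s$-measurable event of exponentially small probability, each pair has been sampled at least $s/(4L)$ times before $s$. Then $a_k=O(1/s)$ throughout the epoch. In that case the four terms of $Z$ have conditional $L^2$ norms
$$O(s^{\alpha-1}),\qquad O(\delta s^{1-2\alpha}),\qquad O\big(1/(s\delta)\big),\qquad O(s^{-1/2}),$$
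where the last bound uses Doob's inequality. On the exceptional event, these norms are polynomially bounded. Since $\alpha\le\frac12$, we obtain $\|Z\|_{L^2}=O(s^{-\alpha})$, and (10) yields
$$\|U_{s'}\|_{L^2}\le(1-\kappa/2)\|U_s\|_{L^2}+O(s^{-\alpha}).$$

By (1) and (2), $U_s\in L^2$ for every fixed $s$. Since $(1-\kappa/2)(1+\kappa/2)^\alpha<1$, iterating over successive epochs gives $\|U_s\|_{L^2}=O(s^{-\alpha})$ at their endpoints. By (10), the same bound holds for the maximum over each epoch. The epochs grow geometrically, so summing these bounds gives $\|\sup_{s\ge t}U_s\|_{L^2}=O(t^{-\alpha})$. The same argument applied to $Q^-_{i,u}-Q^n_{i,u}$ completes the error bound.

*Step 4: the disagreement rate.* By Step 3, the supremum over time of the regular tables' norms is in $L^2$. At its successive sampling instants, a fixed pair therefore follows the recursion of Lemma 3, with $\lambda=\frac12$, gains $b_k$, and perturbations of $L^2$ norm $O(a_k+\varepsilon_k)$.

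Divide the sampling indices into blocks with total gain in $[\Gamma,\Gamma+1]$. A block $[p,q)$ has length $O(1/b_p)=o(p)$. Its perturbations therefore satisfy
$$\|Y\|_{L^2}=O\big((a_p+\varepsilon_p)/b_p\big)=O(p^{-\beta}).$$
Let $d_k$ be the $L^2$ norm of the disagreement at index $k$. Lemma 3 gives $d_q\le\frac12d_p+O(p^{-\beta})$. Since $q/p\to1$, we have $d_k=O(k^{-\beta})$ at the block endpoints. The first assertion of Lemma 3 extends this bound to all $k$. ∎
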